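# The Price of Laziness in Graph-Aware Mixing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu and Al-Naffouri drive a decentralized GNSS estimator with a learned product of doubly stochastic matrices. To stabilize it, they make each factor lazy, and they suggest a nuclear-norm penalty as an alternative. We ask how many communication rounds each remedy costs. On every 2-connected network of $R$ receivers with minimum degree at least three, switching between two lazy matrices gives contraction factor $\epsilon$ in $O(R\log(R/\epsilon))$ rounds. For constant $\epsilon$, this is within a logarithm of the worst case for unrestricted doubly stochastic weights. Matrices with zero penalty can need $\Omega(R^2)$ rounds in the same class of networks, and so can lazy matrices if either hypothesis on the network is dropped. Both remedies also permit exact averaging. On a connected network of diameter $D$ other than a path, cycle or star, $O(RD\log^3R)$ rounds suffice when $R\ge5$, and $\Omega(RD)$ can be necessary.

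## Introduction

The architecture of Zheng, Liu and Al-Naffouri [1] trains $\tau$ mixing matrices so that their product approximates the network average. Because receivers see different satellites, each matrix $W$ is replaced by its lazy version $(W+I)/2$. Remark 2 of [1] offers the penalty $\Omega(W)=\|W\|_*-\operatorname{tr}W$ for the same purpose. The window $\tau$, however, is chosen from finite-time consensus results [2, 3] that impose neither restriction. How long must the window be once they are imposed?

Earlier work gives partial guidance. The fastest mixing Markov chain (FMMC) optimizes one symmetric matrix [4, 5], but can need order $R^2$ rounds. Lifted chains [6, 7] and momentum [8] overcome this diffusive limit by storing extra variables at each node. Without extra variables, asymmetry has been analyzed on particular graphs. Gerencsér showed that a fixed doubly stochastic chain on a cycle still needs order $R^2$ steps [9], and obtained order $R^{3/2}$ after adding one random edge [10]. We know of no earlier near-linear bound for lazy weights on general 3-connected graphs.

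Exact averaging is possible on every connected graph if self-weights need only be positive [11, 12]. Those constructions do not keep the self-weights at or above $1/2$. Pairwise halving does, but it reaches the exact average only if $R$ is a power of two [13]. Partial pairwise averaging has been studied as water transport, with the different aim of maximizing one node's value [14].

The contributions are these:

- We construct near-linear lazy schedules on every 2-connected network of minimum degree at least three, and hence on every 3-connected network (**Theorem 1**).
- We show that both hypotheses are needed, and that enforcing zero penalty can cost a factor of nearly $R$ (**Theorem 2**).
- We determine the worst-case window for exact averaging under either remedy, up to logarithms (**Theorems 2 and 3**).

**Results** states the theorems, and **Discussion** describes their limits. **Methods** constructs the two lazy matrices. The remaining proofs are in the **Supplementary Information**.

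## Results

### The Design Problem

Let $G=(V,E)$ be a connected undirected graph with $R$ vertices and diameter $D$. A *layer* is a nonnegative doubly stochastic matrix whose off-diagonal entries vanish outside $E$. A *schedule* is a sequence of layers. With $J=\mathbf 1\mathbf 1^\top/R$, its contraction factor and training loss are

$$\epsilon_\tau=\|W^{(\tau-1)}\cdots W^{(0)}-J\|,\qquad \mathcal L=\|W^{(\tau-1)}\cdots W^{(0)}-J\|_F^2 .$$

A layer is *lazy* if its diagonal entries are at least $1/2$. The singular value decomposition shows that the penalty vanishes exactly on symmetric positive semidefinite (PSD) layers. Thus the penalty discourages asymmetry as well as negative eigenvalues. A symmetric lazy layer is PSD, so it satisfies both restrictions.

### Two Lazy Matrices Give a Near-Linear Window

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. If $G$ is 2-connected and has minimum degree at least three, there are lazy layers $A,B$ such that, for every $\tau$, some schedule using only $A$ and $B$ has*

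$$\epsilon_\tau^2\le\mathcal L\le CR\,e^{-c\tau/R}.$$

The matrix $A$ circulates values within a core of the network. The matrix $B$ also diverts a weak stream through the other vertices. Switching between them shifts the core relative to that stream, so that unequal values meet and are averaged.

### Symmetry, Bridges and Bare Rings Force Long Windows

Let $\gamma^\star$ be the largest spectral gap $1-\lambda_2$ of a PSD layer on $G$.

**Theorem 2.** *Every PSD schedule satisfies*

$$\epsilon_\tau\ge\frac{1-\tau\gamma^\star}{1+\tau\gamma^\star}.\tag{1}$$

*Moreover, $\epsilon_\tau\le1/2$ requires the following windows.*

| Network | Layers | Window |
|---|---|---|
| Prism $C_{R/2}\times K_2$ (3-connected) | arbitrary | $\Omega(R)$ |
| The same prism | PSD | $\Omega(R^2)$ |
| Cycle (2-connected, degree two) | lazy | $\Omega(R^2)$ |
| Chain of copies of $K_4$ joined by bridges | lazy | $\Omega(R^2)$ |
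| For each $3\le D\le R-2$, some tree of diameter $D$ that is not a path or star | lazy or PSD | at least $R(D-2)/36$ |

By (1), a PSD schedule reaches $\epsilon_\tau=1/2$ at most a constant factor sooner than the best fixed PSD layer. On the prism, a lazy schedule reaches it $\Omega(R/\log R)$ times sooner. The two remedies therefore have very different costs.

### Both Remedies Allow Exact Averaging

**Theorem 3.** *If $R\ge5$ and $G$ is not a path, cycle or star, some schedule of $O(RD\log^3R)$ symmetric lazy layers has $\epsilon_\tau=0$.*

The last row of the table shows that this is optimal in the worst case, up to the logarithmic factor, for every diameter $3\le D\le R-2$.

Some exception is unavoidable. On a path with $R\ge3$, a lazy layer is symmetric, with edge weights $w_i\le1/2$. It maps the differences $g_i=x_i-x_{i+1}$ to $(1-2w_i)g_i+w_{i-1}g_{i-1}+w_{i+1}g_{i+1}$. A nonzero nonnegative $g$ stays nonzero and nonnegative, so exact averaging never occurs.

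## Discussion

For schedule design, the results favor the lazy parameterization with asymmetry left free. They also show that diameter alone does not determine a suitable window for stabilized layers.

The upper bounds are worst-case existence statements. Their constants are large, and Theorem 3 uses very small weights, so the schedules are not proposed for a 100-station deployment. We do not show that the training algorithm of [1] finds them, and we do not analyze gradient-tracking step sizes. Two questions are left open: whether the logarithms can be removed, and whether asymmetric lazy layers give *exact* averaging in near-linear time on every 3-connected network.

## Methods

### Notation and Conventions

Norms are Euclidean or spectral unless marked otherwise. A vector is *zero-sum* if it is orthogonal to $\mathbf 1$. The operator $1_S$ sets coordinates outside $S$ to zero. All implied constants are absolute. In this section, $G$ satisfies the hypotheses of Theorem 1.

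We use Whitney's theorem [15]: a 2-connected graph can be built from any 2-connected subgraph by adding *ears*, and every stage is 2-connected. An ear is a path with two distinct old endpoints and new interior vertices.

### Choosing and Ordering a Core

**Lemma 1.** *$G$ has a 2-connected subgraph with between $R/6$ and $5R/6$ vertices.*

*Proof.* Suppose not, and build $G$ from a cycle by ears. The first stage with more than $5R/6$ vertices is either that cycle or adds an ear with more than $2R/3$ vertices. Such an ear lies on a cycle, whose length must then exceed $5R/6$.

Let $C$ be a shortest cycle of length above $5R/6$. A chord, or an outside vertex with two neighbors at distance at least three along $C$, would give a shorter cycle of length at least $|C|/2$. That length would lie in the forbidden range. Hence every vertex of $C$ has an outside neighbor, and every outside vertex has at most five neighbors on $C$. This gives $|C|\le5(R-|C|)$, a contradiction. ∎

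Let $U$ be the vertex set of such a subgraph, and put $O=V\setminus U$. Choose a cycle in $G[U]$ and an edge $st$ on it. Order the cycle from $s$ to $t$, avoiding that edge. Add ears to build first $G[U]$ and then $G$, inserting each ear's interior, in order, just after its earlier endpoint.

The result is an $st$-numbering [16], with $s$ first and $t$ last. Every other vertex has an earlier and a later neighbor. For a vertex of $U$, these neighbors can be taken in $U$.

### Fair Circulations

The next lemma is the optimality condition for proportional fairness [17].

**Lemma 2.** *Let a finite family of paths cover a set $S$ with weights $m_v>0$. There is a distribution on the family whose visit probabilities $\varphi(v)$ are positive on $S$ and satisfy, for every path $\pi$ in the family,*

$$\sum_{v\in\pi\cap S}\frac{m_v}{\varphi(v)}\le\sum_{v\in S}m_v .$$

*Proof.* Maximize $\sum_{v\in S}m_v\log\varphi(v)$ over distributions. At a maximizer, the derivative toward the point mass at $\pi$ is nonpositive. ∎

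First apply Lemma 2, with unit weights on $O$, to the increasing paths that have both ends in $U$ and nonempty interior in $O$. These cover $O$, and each satisfies

$$\sum_{v\in\pi\cap O}1/\varphi_O(v)\le|O|.\tag{2}$$

Let $a(v)$ and $b(v)$ be the probabilities that the random path starts and ends at $v$. Extend each path inside $U$ to an increasing $s$–$t$ path, and close it with the arc $t\to s$. Let $P_O$ be the expected permutation matrix of this cycle.

Next apply Lemma 2 to all increasing $s$–$t$ paths in $G[U]$, with weights $1/R+a(v)+b(v)$ on $U$. Each such path satisfies

$$\sum_{v\in\pi}\frac{1/R+a(v)+b(v)}{\varphi_U(v)}\le3.\tag{3}$$

Close these paths with $t\to s$, and let $P_U$ be the expected permutation matrix. The two lazy layers are

$$A=\tfrac12(I+P_U),\qquad B=I-\tfrac14(I-P_U)-\tfrac1{400}(I-P_O).$$

### Switching Algorithm

Put $N=400|U|$ and $L=10N$. Let $K$ be a sufficiently large absolute integer multiple of $R$.

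> **Algorithm 1.** Start with $M=I$. Repeatedly choose $0\le j<K$ and $0\le k<L$ to minimize $\|B^LA^jB^kM-J\|_F$, and replace $M$ by $B^LA^jB^kM$.

The Frobenius loss serves as a potential, as in the cut-matching game [18].

---

# Supplementary Information: Proofs of the Window Bounds

Notes S1–S3 prove Theorems 1–3 in turn. Auxiliary symbols are local to each note.

## Note S1. Proof of Theorem 1

**Lemma S1 (Residence times).** *Let $X$ be the Markov chain with transition matrix $B$ or $B^\top$. Put $c_1=5^{-20}/2$ and $c_2=1/400$. Then*

$$\Pr\nolimits_v(X_L\in U)\ge c_1\quad(v\in V),\qquad \frac1L\sum_{k<L}\Pr\nolimits_v(X_k\in O)\ge c_2\quad(v\in U).$$

*Proof.* Transposition reverses the order and exchanges $s$ with $t$ and $a$ with $b$. It therefore suffices to treat $B$. This chain is irreducible, and all its moves increase except $t\to s$.

From $v\in U$, the chain moves with probability at least $\varphi_U(v)/4$ and enters $O$ with probability $a(v)/400$. Until it reaches $t$ or $O$, it follows part of a path covered by (3). That stage therefore has mean duration at most $12R$, and it ends in $O$ with probability at most $0.03$.

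Let $h(v)$ be the mean time to reach $O$. Since $12R\le0.18N$,

$$0.97\,h(t)\le h(v)\le0.18N+h(t)\qquad(v\in U).$$

Summing $(I-B)h=1$ over $U$ gives $\sum_vb(v)h(v)=N$. Hence $0.82N\le h(t)\le N/0.97$, and so $3N/4\le h\le5N/4$ on $U$. The exit time $\sigma$ satisfies

$$h(v)\le N/2+\Pr\nolimits_v(\sigma>N/2)\max h.\tag{S1}$$

Thus $\Pr_v(\sigma>N/2)\ge1/5$, and iteration gives $\Pr_v(\sigma>L)\ge5^{-20}$.

For $v\in O$, let $g(v)$ be the mean time to reach $U$. By (2), $g\le N':=400|O|$, and $N/5\le N'\le5N$. The chain thus reaches $U$ by time $L$ with probability at least $1/2$. This proves the first claim.

Summing $(I-B)g=1$ over $O$ shows that the average of $g$, weighted by the flow entering from $U$, is $N'$. Hence $g=N'$ at every entry point. The argument of (S1) shows that a visit to $O$ lasts at least $N'/2$ steps with probability at least $1/2$. From $U$, the first visit begins by time $5N/2$ with probability at least $1/2$. The expected time in $O$ before time $L$ is therefore at least $N'/8\ge L/400$. ∎

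Let $\Pi$ be the orthogonal projection that averages over $U$ and fixes the coordinates in $O$.

**Lemma S2 (Time averages).** $\big\|K^{-1}\sum_{j<K}A^j-\Pi\big\|\le12R/K$.

*Proof.* Let $Z$ be the inverse of the principal submatrix of $I-A$ on $U\setminus\{t\}$. It is nonnegative, and its row and column sums are the mean hitting times of $t$ for $A$ and $A^\top$. By (3), these are at most $6R$, so $\|Z\|\le6R$.

Applying this to $y-y_t\mathbf 1$ gives $\|(I-\Pi)y\|\le6R\|(I-A)y\|$ for every $y$. Take $y=K^{-1}\sum_{j<K}A^jx$. Then $\Pi y=\Pi x$ and $\|(I-A)y\|\le2\|x\|/K$. ∎

*Proof of Theorem 1.* The function $\rho(y)=(\|y\|^2-\|B^Ly\|^2)^{1/2}$ is a seminorm. It is at most $\|y\|$ and vanishes on constants.

If $z$ vanishes on $U$, Cauchy–Schwarz and Lemma S1 give

$$(B^Lz)_u^2\le(1-c_1)\sum_v(B^L)_{uv}z_v^2 .$$

Summing over $u$ yields $\rho(z)^2\ge c_1\|z\|^2$. Subtracting a constant cannot decrease the norm of a zero-sum vector, so

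$$\rho(\Pi y)\ge\sqrt{c_1}\,\|\Pi y\|\quad\text{for zero-sum }y.\tag{S2}$$

Write $\mathbb E_j$ and $\mathbb E_k$ for uniform averages over $0\le j<K$ and $0\le k<L$. Jensen's inequality and Lemma S1 for $B^\top$ give

$$\mathbb E_k\|1_UB^k1_Uy\|^2\le\sum_{v\in U}y_v^2\,\mathbb E_k\sum_{u\in U}(B^k)_{uv}\le(1-c_2)\|y\|^2.\tag{S3}$$

Fix a zero-sum unit vector $x$, and define

$$x^k=B^kx,\qquad \delta_k^2=1-\mathbb E_j\|B^LA^jx^k\|^2,\qquad \delta^2=\max(\delta_0^2,\ \mathbb E_k\delta_k^2).$$

We have $\mathbb E_j\rho(A^jx^k)\le\delta_k$. Hence (S2), Lemma S2 and the triangle inequality for $\rho$ give

$$\|1_Ox^k\|\le\|\Pi x^k\|\le(\delta_k+12R/K)/\sqrt{c_1}.$$

Now write $x^k=1_Ox^k+1_UB^k1_Ox+1_UB^k1_Ux$ and take root mean squares over $k$. Using $\|x^k\|^2\ge1-\delta_k^2$ and (S3),

$$\sqrt{1-\delta^2}\le\frac{2(\delta+12R/K)}{\sqrt{c_1}}+1-\frac{c_2}2 .$$

For $K\ge96R/(c_2\sqrt{c_1})$, this forces $\delta\ge c_3$ for an absolute constant $c_3>0$.

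Choose $j$ uniformly. Independently, take $k=0$ with probability $1/2$ and uniform otherwise. Every zero-sum vector then satisfies

$$\mathbb E\|B^LA^jB^kx\|^2\le(1-c_3^2/2)\|x\|^2 .$$

Sum this over the columns of $M-J$. Each step of Algorithm 1 thus multiplies the loss by at most $1-c_3^2/2$, using at most $2L+K=O(R)$ layers. The initial loss is $R-1$, and padding with copies of $A$ cannot increase the loss. ∎

## Note S2. Proof of Theorem 2

A lazy or PSD layer satisfies $\|Wx\|^2\le\operatorname{Re}x^*Wx$. In the lazy case, expand $W=(I+P)/2$ and use $\|P\|\le1$. Consequently,

$$\tfrac12\sum_{u,v}W_{uv}|x_u-x_v|^2=\operatorname{Re}x^*(I-W)x\le\|x\|^2-\|Wx\|^2.\tag{S4}$$

The next lemma adapts Gao's quantum union bound, in the sharp form of [19].

**Lemma S3.** *Let $f$ be a zero-sum unit vector. Suppose each layer is lazy or PSD, and has $W_{uv}=W_{vu}$ whenever $f_u\ne f_v$. Then*

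$$\epsilon_\tau\ge\frac{1-\Gamma}{1+\Gamma},\qquad \Gamma=\sum_l\sum_{uv\in E}W^{(l)}_{uv}(f_u-f_v)^2 .$$

*Proof.* The hypotheses give $f^\top(I-W)x=\sum_{uv\in E}W_{uv}(f_u-f_v)(x_u-x_v)$. Run the schedule from $x^0=f$, and put $r=\|x^\tau\|\le\epsilon_\tau$. Summing over layers, Cauchy–Schwarz and (S4) give

$$1-r\le f^\top(x^0-x^\tau)\le\sqrt{\Gamma(1-r^2)} .$$

Hence $1-r\le\Gamma(1+r)$. ∎

For (1), take $f$ to be a zero-sum second eigenvector of the mean of the layers. That mean is a PSD layer, so $\Gamma\le\tau\gamma^\star$. For the table, note that $\epsilon_\tau\le1/2$ forces $\Gamma\ge1/3$.

*Prism.* Take $f$ proportional to $\cos(4\pi i/R)$ at position $i$ of both rings. Its differences across edges are $O(R^{-3/2})$, so PSD layers give $\Gamma=O(\tau/R^2)$. For arbitrary layers, each coordinate of $x^\tau$ averages values of $f$ within distance $\tau$. Hence $\|x^\tau-f\|=O(\tau/R)$.

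*Chain of cliques.* Double stochasticity forces symmetry across every bridge. Take $f$ to be the clique index, centered and normalized. Then $\Gamma=O(\tau/R^2)$.

*Trees.* Put $d=D-2$. Take a path $0,\dots,d$, and divide the remaining $R-d-1\ge3$ vertices as evenly as possible into leaves at its two ends. Give each path vertex its index, and each leaf the index of its neighbor.

After centering, the path contributes at least $(d+1)d^2/12$ to the squared norm. Each pair of opposite leaves contributes at least $d^2/2$. The total is at least $Rd^2/12$. All layers on a tree are symmetric, so $\Gamma\le12\tau/(Rd)$.

*Cycle.* The net flow of a layer is the same across every edge. A lazy layer therefore has the form $(1-d)I+dS^{\pm1}-\Delta$. Here $S$ is the cyclic shift, $0\le d\le1/2$, and $\Delta$ is a symmetric weighted Laplacian of total edge weight at most $R/4$.

Let $f_j=e^{2\pi ij/R}/\sqrt R$. Then $f^*\Delta f\le\pi^2/R^2$ and $|1-d+de^{\pm2\pi i/R}|\ge1-\pi^2/R^2$. By Cauchy–Schwarz and (S4), for $\|x\|\le1$,

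$$|f^*Wx|\ge|f^*x|-\frac{\pi^2}{R^2}-\frac\pi R\big(\|x\|^2-\|Wx\|^2\big)^{1/2}.$$

Starting from $f$ and summing gives $\epsilon_\tau\ge1-\pi^2\tau/R^2-\pi\sqrt\tau/R$. ∎

## Note S3. Proof of Theorem 3

All layers in this note are symmetric and lazy. One such layer can *transfer* any amount between $0$ and $(x_u-x_v)/2$ from $u$ to a neighbor $v$. A schedule *annihilates* a vector if it maps it to zero. We use three facts.

**Rank reduction.** Consider the image of the zero-sum space under the current product. Appending a schedule that annihilates one nonzero vector of this image lowers its dimension. Weights can therefore be tailored to chosen vectors, while the final schedule works for every input.

**Stopping.** If a linear functional changes sign along a schedule, it can be made exactly zero. Truncate the schedule, and replace its last layer by a convex combination with $I$.

**Approximate averaging.** On a tree with $n$ vertices and diameter at most $d$, the average can be approximated to operator-norm error $\delta\le1/2$ in $O(nd\log(1/\delta))$ layers. Root the tree, and give each edge weight $n_e/(4n)$, where $n_e$ counts the vertices below it. This layer $W$ is lazy. For zero-sum $x$, Cauchy–Schwarz along root paths gives the required gap:

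$$\|x\|^2\le\sum_v(x_v-x_{\rm root})^2\le4nd\;x^\top(I-W)x .$$

**Lemma S4 (Three leaves).** *Let $T$ be a tree with $n$ vertices, diameter at most $d$ and at least three leaves. For a leaf $p$, let $f_p$ equal $1$ at $p$ and $-1/(n-1)$ elsewhere. From any nonzero zero-sum $x$, one can reach either of the following in $O(nd\log n)$ layers:*

1. *a nonzero multiple of a vector within $n^{-6}$ of $f_p$;*
2. *a vector whose sum over a prescribed vertex set $S$ is zero.*

*Proof.* Normalize $\|x\|=1$, and perform every averaging below to error $n^{-10}$.

Some vertex has $|x_v|\ge1/n$, so some branch at $v$ has sum at least $n^{-2}$ in modulus. Exact averaging of that branch and of its complement gives $|x_p|\ge n^{-3}$. Averaging $T-p$ then gives $x_pf_p$. This proves part 1.

For part 2, assume $S$ is nonempty and proper, so that $|\sum_Sf_p|\ge1/(n-1)$. Apply part 1. Averaging $T-q$, for another leaf $q$, maps $f_p$ to $-f_q/(n-1)$. Averaging $T-q$, $T-q'$ and $T-p$, for three distinct leaves, thus maps $f_p$ to $-f_p/(n-1)^3$. The error in the sum over $S$ is at most $\sqrt n(n^{-6}+3n^{-10})<n^{-4}$. That sum therefore changes sign, and stopping applies. ∎

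A *broom* is a path $1,\dots,m$, with $m\ge3$, together with two leaves $p,q$ attached to vertex $1$. Let $Q$ be the layer with weight $1/4$ on each path edge. On $\mathbb R^m$, its eigenvalues are $\lambda_k=\cos^2(\pi k/2m)$ for $0\le k<m$. Its orthonormal cosine eigenvectors satisfy $|\psi_k(1)|\ge m^{-3/2}$.

The next lemma is a discrete version of the moment method for the heat equation [20].

**Lemma S5 (Boundary control).** *For an integer $1\le s\le m$, put $H=\lceil37m^2/s\rceil$ and $K=2e^{s+1}m^2H$. For every $z\in\mathbb R^m$ there are inputs $u_t$ with*

$$Q^Hz+\sum_{t=0}^{H-1}u_tQ^{H-t}e_1=0,\qquad\sum_t|u_t|\le K\|z\|.$$

*Consequently, $\|Q^Hv\|\le K\max_{0\le t\le H}|e_1^\top Q^tv|$ for every $v$.*

*Proof.* Let $\ell_k$ be the Lagrange polynomials for the nodes $\lambda_0,\dots,\lambda_{m-1},0$. These are the Chebyshev extreme points of $[0,1]$. By discrete cosine inversion, $\ell_k(\zeta)$ is a combination of the Chebyshev polynomials $T_j(2\zeta-1)$, $j\le m$, with absolute coefficient sum at most $2$. Since $|T_j(1+w)|\le T_j(1+|w|)\le e^{j\sqrt{2|w|}}$,

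$$|\ell_k(e^{i\theta})|\le2e^{2m\sqrt{|\theta|}}\qquad(|\theta|\le\pi).$$

Define

$$M(\zeta)=\prod_{j=s+1}^{4m}\frac{1+\zeta+\dots+\zeta^{a_j-1}}{a_j},\qquad a_j=\lceil36m^2/j^2\rceil .$$

Then $\deg(\ell_kM)\le m+36m^2/s\le H$ and $M(\lambda_k)\ge\lambda_k^H$. On the unit circle, every factor of $M$ has modulus at most one. For $j\le2m\sqrt{|\theta|}$, its modulus is at most $\pi/(a_j|\theta|)\le\pi/9<1/e$. Hence $|\ell_kM|\le2e^{s+1}$ on the circle.

The polynomial

$$F(\zeta)=-\sum_{k<m}\frac{\langle z,\psi_k\rangle}{\psi_k(1)}\,\frac{\lambda_k^H}{M(\lambda_k)}\,\ell_k(\zeta)M(\zeta)$$

satisfies $F(0)=0$ and $F(Q)e_1=-Q^Hz$. Its modulus on the circle, and therefore each coefficient, is at most $2e^{s+1}m^2\|z\|$. Let $u_t$ be the coefficient of $\zeta^{H-t}$. The last claim follows by pairing the identity with $v$ and maximizing over unit $z$. ∎

**Lemma S6 (Brooms).** *A broom can be averaged exactly in $O(m^2\log m)$ layers.*

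*Proof.* **Step 1: opposite values on the leaves.** Suppose a zero-sum state has $x_p\ge\rho>0$, $x_q\le-\rho$, and path part of norm at most $\rho/(5K)$. Apply Lemma S5, drawing positive inputs from $p$ and negative inputs from $q$, with one application of $Q$ after each transfer.

The transfers total at most $\rho/5$ in modulus. Throughout, $|x_1|\le2\rho/5$, $x_p\ge4\rho/5$ and $x_q\le-4\rho/5$, so every transfer is allowed. The path part becomes zero.

On $(p,q,1,2,3)$, the state is now proportional to $(12,-12,0,0,0)$. Transfer $4$ from $p$ to $1$, and then average the indicated pairs in order:

$$\begin{aligned}(8,-12,4,0,0)&\xrightarrow{\,12,\ 23\,}(8,-12,2,1,1)\xrightarrow{\,q1,\ 12,\ p1,\ q1\,}(3,-1,-1,-2,1)\\&\xrightarrow{\,p1,\ q1,\ 12\,}(1,0,-1,-1,1)\xrightarrow{\,p1,\ 23\,}0 .\end{aligned}$$

The state has been annihilated in $O(H)$ layers.

**Step 2: any one vector.** Put $n=m+2$. Use Lemma S4 to come within $n^{-6}$ of $f_p$, up to scale. Approximately average all vertices except $q$. The quantity $x_p+x_q$ passes from positive to negative, so stop when it vanishes.

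Now $x_p=-x_q\ge1/n$, and the path part is zero-sum with norm at most $2$. After $O(m^2\log m)$ applications of $Q$, Step 1 applies with $s=1$. Thus any zero-sum vector can be annihilated in $O(m^2\log m)$ layers.

**Step 3: a cheaper vector in a large image.** Suppose the current image has dimension $r\ge5$, and put $s=\lfloor(r-3)/2\rfloor$. Choose a nonzero $v$ in the image with $v_p=v_q=0$ such that, writing $y_t=e_1^\top Q^tv$,

$$\langle v,\psi_k\rangle=0,\qquad\sum_{t=0}^Hy_t\lambda_k^{-t}=0\qquad(0\le k<s).\tag{S5}$$

This is possible because there are only $2s+2<r$ linear conditions. Since $Q$ is invertible, Lemma S5 lets us normalize $\max_{t\le H}|y_t|=1$, and then $\|Q^Hv\|\le K$.

Set $H_1=H+1$, $\kappa=1/(50KH_1^2)$ and $\theta=4\kappa H_1$. In round $t=0,\dots,H$, transfer $\kappa y_t$ from vertex $1$ to $p$ if $y_t\ge\theta$, or to $q$ if $y_t\le-\theta$. Otherwise transfer nothing. Then apply $Q$. The difference between $x_1$ and either leaf is within $2\kappa H_1=\theta/2$ of $y_t$, so these transfers are allowed.

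By (S5) with $k=0$, the $y_t$ sum to zero. Their positive and negative parts thus each total at least one. The skipped terms total at most $\theta H_1\le1/2$. Hence $x_p\ge\kappa/2$ and $x_q\le-\kappa/2$ at the end.

The path part is then within $4\kappa^2H_1^2$ of

$$z=Q^{H_1}v-\kappa\sum_{t=0}^Hy_tQ^{H_1-t}e_1 .$$

We have $\|z\|\le2K$, and (S5) makes $z$ orthogonal to $\psi_0,\dots,\psi_{s-1}$. Also $\lambda_s\le e^{-s^2/m^2}$. A further $O\big((m/s)^2(s+\log m)\big)$ applications of $Q$ therefore reduce the path part to norm at most $5\kappa^2H_1^2=\kappa/(10K)$. Step 1 now applies with $\rho=\kappa/2$.

The dimension thus drops from $r$ at cost $O(m^2/r+m^2\log m/r^2)$. Summing over $5\le r\le m+1$, and using Step 2 for the last four dimensions, gives $O(m^2\log m)$. ∎

*Proof of Theorem 3.* First, $G$ contains a five-vertex broom. Take a vertex $o$ of degree at least three. If some vertex is at distance two from $o$, the broom is immediate. Otherwise $o$ is adjacent to all $R-1\ge4$ other vertices. Since $G$ is not a star, some edge avoids $o$, and this again gives a broom. Extend the broom by breadth-first search to a spanning tree $T$ of diameter $d\le2D+3$.

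Divide the edges of $T$ into maximal paths whose interior vertices have degree two. Each such path has an endpoint of degree at least three. If it has $\ell\ge2$ edges, it lies in a broom with $\ell+3$ vertices. If $\ell=1$, it lies in a five-vertex broom, because that endpoint has a non-leaf neighbor.

A walk around $T$ traverses each path twice. It gives a list of brooms $F_1,\dots,F_k$ covering $T$, in which consecutive brooms intersect and $\sum_i|F_i|\le10R$. By Lemma S6, $F_i$ can be averaged in $O(|F_i|\,d\log R)$ layers.

For an interval $\mathcal I$ of indices, let $T_{\mathcal I}$ be the union of its brooms, and put $w(\mathcal I)=\sum_{i\in\mathcal I}|F_i|$. This union is a tree with at least three leaves. Let $\alpha(\mathcal I)$ be the worst-case cost of annihilating one zero-sum vector on it, and $\beta(\mathcal I)$ the cost of averaging it exactly. Split $\mathcal I$ into halves $\mathcal I'$ and $\mathcal I''$.

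To annihilate a vector, use Lemma S4 to make its sum over $T_{\mathcal I'}$ zero, and then annihilate that part. What remains is zero-sum and supported in $T_{\mathcal I''}$. Hence

$$\alpha(\mathcal I)\le\alpha(\mathcal I')+\alpha(\mathcal I'')+O(w(\mathcal I)\,d\log R).$$

There are $O(\log R)$ levels, so $\alpha(\mathcal I)=O(w(\mathcal I)\,d\log^2R)$.

To average exactly, first average $T_{\mathcal I'}$ and then $T_{\mathcal I''}$. Every output is constant on $T_{\mathcal I''}$ and constant on the rest of $T_{\mathcal I}$. The image of the zero-sum space therefore has dimension at most one, and one annihilation finishes. Thus

$$\beta(\mathcal I)\le\beta(\mathcal I')+\beta(\mathcal I'')+\alpha(\mathcal I).$$

For the full list, this gives $\beta=O(RD\log^3R)$. ∎
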